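# Extrapolated Value Function Based Difference-of-Convex Algorithm: Exact Bilevel Hyperparameter Selection with Polylogarithmically Many Convex Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

The value function based difference-of-convex algorithm (VF-iDCA) of Gao, Ye, Yin, Zeng and Zhang is known to converge when its penalty parameters stay bounded and its hyperparameters stay away from zero. These conditions can be impossible to meet even for ridge regression. We run the same convex subproblems along a random perturbation path and extrapolate the results to the end of the path. For every convex subanalytic instance on a compact domain, the output converges almost surely to a stationary solution of the exact, unperturbed bilevel program. It comes within distance $\varepsilon$ of its limit after $(\log(1/\varepsilon))^{2+o(1)}$ convex solves, whatever the Kurdyka–Łojasiewicz exponent. No smoothness, strong convexity, constraint qualification or condition on the iterates is needed. With random restarts, the same rate holds and the limit is globally optimal whenever some global solution has a lower-level multiplier.

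## 1 Introduction

The weights of a regularized estimator are commonly chosen by minimizing a loss on validation data. This gives the bilevel program (BLP)

$$
\min_{x,\ \lambda\in\mathbb R^J_+} L(x)\quad\text{s.t.}\quad x\in\arg\min_{x'\in X}\Big\{l(x')+\sum_{i=1}^J\lambda_iP_i(x')\Big\},\tag{1}
$$

where $L,l,P_i:\mathbb R^n\to\mathbb R$ are convex and $P_i\ge0$. In sparse regression, matrix completion and classification, the lower-level (LL) problem is often neither smooth nor strongly convex.

Gao et al. (2022) replace the weights $\lambda_i$ by budgets $P_i(x)\le r_i$ and solve the resulting difference-of-convex (DC) program by VF-iDCA. For $L$ bounded below, their main theorem gives convergence of the whole sequence to a Karush–Kuhn–Tucker (KKT) point under four hypotheses:

1. The iterates are bounded.
2. The penalty parameters are bounded.
3. The budgets satisfy $r_i^k\ge\delta>0$.
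4. A merit function has the Kurdyka–Łojasiewicz (KL) property.

They verify the last hypothesis for semi-algebraic data and give no rate.

### 1.1 Related Work

**Value function methods.** The value function constraint violates standard constraint qualifications, and exact penalization of it is restrictive (Henrion and Surowiec, 2011). Ye et al. (2023), Gao et al. (2023) and Bai et al. (2024) therefore relax it by a fixed tolerance. Xie et al. (2026) cap the penalty and retain hypothesis 3. Bai, Zeng and Zhang (2026) allow unbounded multipliers. For smooth data and under a constraint qualification, they prove C- or M-stationarity of accumulation points. Lu and Mei (2024) find $\varepsilon$-KKT points with a number of first-order operations polynomial in $1/\varepsilon$.

**Rates and genericity.** Xu, Li and Pong (2026) and Tao (2026) prove sequential convergence for methods with a vanishing smoothing parameter. Rates obtained by such KL arguments depend on the KL exponent (Attouch and Bolte, 2009). Almost every perturbation of a convex or semi-algebraic problem is nondegenerate (Drusvyatskiy and Lewis, 2011; Drusvyatskiy, Ioffe and Lewis, 2016), and our genericity argument is of this type. Cortild and Cartis (2026) obtain logarithmic smoothed complexity bounds. These genericity results describe the perturbed problem.

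**Extrapolation.** Extrapolating a penalty trajectory goes back to Fiacco and McCormick (1968). Random homotopies are due to Chow, Mallet-Paret and Yorke (1978). Fitting a fractional power series near a singular endpoint is the power series endgame of Morgan, Sommese and Wampler (1992) for analytic equations. Chen et al. (2025) use higher-order differences in the penalty parameter for highly smooth, strongly convex LL problems. We borrow these ideas. The task here is to show that a nonsmooth, inexact DC method samples a single analytic branch cheaply, on every instance.

### 1.2 Motivations and Contributions

A penalty method faces two obstacles. Its bias may decay like an arbitrarily small power of the penalty, and degenerate solutions slow the descent. We remove the degeneracy by a random perturbation and then cancel both the perturbation and the bias by extrapolation.

| Method | Problem | Main conditions | Convergence | Rate of iterates |
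|---|---|---|---|---|
| Gao et al. (2022) | exact | hypotheses 1–4 | sequential | none given |
| Gao et al. (2023) | relaxed | KL property, boundedness | sequential | – |
| Bai, Zeng and Zhang (2026) | exact | smoothness, constraint qualification | subsequential | – |
| This paper | exact | subanalytic data, compact domain | sequential | $\exp(-K^{1/2-o(1)})$ after $K$ convex solves |

The contributions are the following.

- Theorem 3.1 gives sequential convergence with no hypothesis on the generated sequence. To our knowledge it is the first polylogarithmic bound valid for every instance of this class.
- A sufficiently large finite penalty suffices, even when the problem has no KKT point.
- Random restarts upgrade stationarity to global optimality at the same rate.
- Proposition 3.1 shows that the original algorithm cannot achieve such a rate.

## 2 Extrapolated Value Function Based DC Algorithm

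### 2.1 Single-level Reformulation and a Perturbation Path

We call a set or function *definable* if it is globally subanalytic. This class contains the semi-algebraic functions and the restrictions of analytic functions to compact boxes. Write $P=(P_1,\dots,P_J)$.

**Assumption 2.1.** The sets $X\subset\mathbb R^n$ and $U\subset\mathbb R^J_+$ are nonempty, compact, convex and definable. The restrictions of $L,l,P_i$ to $X$ are definable, and $P(x_0)=0$ for some $x_0\in X$.

The search region $U$ may touch the boundary of $\mathbb R^J_+$. Put $z=(x,r)$, $\Sigma=X\times U$ and
$$v(r)=\min\{l(x):x\in X,\ P(x)\le r\}.$$
The reformulation of Gao et al. (2022) is

$$
\min_{z\in\Sigma}L(x)\quad\text{s.t.}\quad l(x)\le v(r),\quad P(x)\le r.\tag{2}
$$

If $(x,\lambda)$ is feasible for (1) and $P(x)\in U$, then $(x,P(x))$ is feasible for (2) and $-\lambda\in\partial v(P(x))$. Conversely, if $(x,r)$ is feasible for (2) and $-\lambda\in\partial v(r)$, then $(x,\lambda)$ is feasible for (1).

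Draw $\omega$ uniformly from $(0,1)^{n+2J+1}$, once. For $s>0$ write
$$(a,b,c)=s^2\omega\in\mathbb R^{n+J}\times\mathbb R^J\times\mathbb R .$$
With $\delta_\Sigma$ the indicator function of $\Sigma$, define

$$
\begin{aligned}
H(z,y)&=\max\{0,\ l(x)-y,\ P_1(x)-r_1,\dots,P_J(x)-r_J\},\\
\Phi_s(z,y)&=L(x)+s^{-1}H(z,y)+\delta_\Sigma(z),\\
F_s(z)&=\Phi_s\big(z,\ v(r+b)+c\big)-\langle a,z\rangle .
\end{aligned}
$$

The penalty parameter is $1/s$. Since $b>0$, the LL problem at $r+b$ satisfies the Slater condition and has a multiplier.

### 2.2 Algorithm

The inner procedure consists of VF-iDCA steps applied to $F_s$, with the inexactness criterion of Gao et al. (2022). Fix $\rho>0$.

**Procedure $\mathrm{DCA}(z^0,s,\tau)$.** Set $\Delta_0=\tau$. For $k=0,1,\dots$:

1. Solve the LL problem at $r^k+b$ and take any multiplier $\gamma^k\in-\partial v(r^k+b)$. Put $v_k(r)=v(r^k+b)-\langle\gamma^k,r-r^k\rangle$.
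2. Find $z^{k+1}$ with $\operatorname{dist}(0,\partial\phi_k(z^{k+1}))\le\rho\Delta_k/\sqrt2$, where
$$\phi_k(z)=\Phi_s(z,v_k(r)+c)-\langle a,z\rangle+\tfrac\rho2\|z-z^k\|^2 .$$
3. Put $\Delta_{k+1}=\|z^{k+1}-z^k\|$. If $\max\{\Delta_k,\Delta_{k+1}\}\le\tau$, return $z^{k+1}$.

Choose a floor $s_*\in[0,1/8]$. The default is $s_*=0$. Set

$$
s_j=s_*+\frac1{8\log(j+2)},\qquad \tau_j=(j+2)^{-3j},\qquad I_j=\{\lceil j/2\rceil,\dots,j\}.
$$

Let $q_j$ be the largest $q\in\{1!,2!,3!,\dots\}$ with $4^qs_{\lceil j/2\rceil}\le1$.

**Algorithm 1.** Take any $w^0\in\Sigma$. For $j=1,2,\dots$:

1. *Warm start.* Compute $w^j=\mathrm{DCA}(w^{j-1},s_j,\tau_j)$.
2. *Optional restart.* Draw an independent standard Gaussian vector $g^j$ and compute $w'=\mathrm{DCA}(\operatorname{Proj}_\Sigma g^j,s_j,\tau_j)$. Replace $w^j$ by $w'$ if $F_{s_j}(w')<F_{s_j}(w^j)-1/j$.
3. *Extrapolation.* With $u_i=s_i^{1/q_j}$, output
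$$
\hat z^j=\operatorname{Proj}_\Sigma\sum_{i\in I_j}\pi_iw^i,\qquad \pi_i=\prod_{h\in I_j\setminus\{i\}}\frac{u_h}{u_h-u_i}.\tag{3}
$$

The sum in (3) is the value at $0$ of the polynomial interpolating the pairs $(u_i,w^i)$. The algorithm uses no degree, exponent or Lipschitz constant of the data.

## 3 Theoretical Investigations

For $\mu\ge0$ and $\nu,\gamma\in\mathbb R^J_+$, let

$$
\mathcal K(z,\mu,\nu,\gamma)=\Big(\partial L(x)+\mu\,\partial l(x)+\sum_i\nu_i\partial P_i(x)\Big)\times\{\mu\gamma-\nu\}+\mathcal N_\Sigma(z).
$$

**Definition 3.1** (Gao et al., 2022). A feasible point $z$ of (2) is a *KKT point* if $0\in\mathcal K(z,\mu,\nu,\gamma)$ for some $\mu\ge0$, $\nu\ge0$ and $\gamma\in-\partial v(r)$ with $\nu_i(P_i(x)-r_i)=0$ for all $i$.

The next example shows that both this notion and the original algorithm must be changed. The case $d=1$ is ridge regression.

**Proposition 3.1.** Let $X=\mathbb R^2$, $U=\mathbb R_+$, let $d\ge1$ be an integer, and put
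$$
L=\tfrac12\|x-(1,1)\|^2,\qquad l=\tfrac12(x_1-2)^2+\tfrac1{2d}x_2^{2d},\qquad P=\tfrac12x_1^2+\tfrac1{2d}x_2^{2d}.
$$
Then (2) has no KKT point, so hypotheses 1–4 cannot all hold. If a run of the original VF-iDCA converges to a feasible point $\bar z$, then $\|z^k-\bar z\|=\Omega(k^{-1/(2d-1)})$.

**Definition 3.2.** Let $Z_s$ be the set of $z\in\Sigma$ that, for some $\gamma\in-\partial v(r+b)$, minimize the convex model
$$
z'\mapsto\Phi_s\big(z',\ v(r+b)-\langle\gamma,r'-r\rangle+c\big)-\langle a,z'\rangle.\tag{4}
$$
A point $\bar z$ is *path-stationary* if $\bar z=\lim_{s\downarrow0}z(s)$ with $z(s)\in Z_s$.

The model (4) majorizes $F_s$ and agrees with it at $z$. Hence $Z_s$ contains every minimizer of $F_s$. By the sum and maximum rules, each $z\in Z_s$ has multipliers $\mu\ge0$, $\nu\ge0$ with

$$
a\in\mathcal K(z,\mu,\nu,\gamma),\qquad \mu+\sum_i\nu_i\le 1/s,\qquad \nu_i\big(P_i(x)-r_i-t\big)=0,\tag{5}
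$$

where $t=H(z,v(r+b)+c)$. Assumption 2.1 holds in the rest of this section.

### 3.1 Solution Recovery at the End of the Path

Path-stationarity gives the usual optimality conditions in the settings where they apply.

**Proposition 3.2.** Let $z(s)\in Z_s$ converge to $\bar z$ as $s\downarrow0$.

(a) The point $\bar z$ is feasible for (2).

(b) If $(\mu,\nu,\gamma)$ in (5) is bounded along some sequence $s\downarrow0$, then $\bar z$ is a KKT point.

(c) Suppose that $\bar z\in\operatorname{int}\Sigma$, and that $L$ is $C^1$ and $l,P_i$ are $C^2$ near $\bar x$. Let $\lambda$ be a cluster point of $\gamma(s)$ with $Q=\nabla^2l(\bar x)+\sum_i\lambda_i\nabla^2P_i(\bar x)\succ0$. Then
$$\lambda_i\,\nabla P_i(\bar x)^\top Q^{-1}\nabla L(\bar x)=0\qquad(i=1,\dots,J).$$
That is, the hypergradient of (1) with respect to $\log\lambda$ vanishes.

(d) If $z(s)$ minimizes $F_s$ for all small $s$, then $L(\bar x)\le L(x)$ for every feasible $(x,r)$ of (2) with $\partial v(r)\ne\emptyset$.

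To describe $Z_s$, we include the multipliers among the variables. Let

$$
\mathcal M_s=\{m=(z,y,\xi,\mu,p,\gamma):\ (\xi,-\mu)\in\partial\Phi_s(z,y),\ p>0,\ -\gamma\in\partial v(p)\},
$$
$$
\Theta(m)=\big(\xi+\mu(0,\gamma),\ p-r,\ y-v(p)\big),\qquad \mathcal C_s=\{m\in\mathcal M_s:\Theta(m)=s^2\omega\}.
$$

Since $\operatorname{dom}\Phi_s=\Sigma\times\mathbb R$, the affine chain rule applies to (4) (Rockafellar, 1970, Theorem 23.9). It shows that $Z_s$ is the set of $z$-components of $\mathcal C_s$.

**Lemma 3.1 (Branches).** For almost every $\omega$, there are $s_0\in(0,1/8]$, $t_0>0$, positive integers $M,N,q_0$, and maps $\zeta_1,\dots,\zeta_M$ holomorphic near the closed disc of radius $t_0$ about $0$, such that the following hold for $0<s<s_0$.

(a) $Z_s=\{z_1(s),\dots,z_M(s)\}$, where $z_\iota(s)=\zeta_\iota(s^{1/q_0})$. Moreover $\|z_\iota'(s)\|\le s^{-N}$, and distinct branches are at least $s^N$ apart.

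(b) $F_s$ is $s^{-N}$-Lipschitz on $\Sigma$. Put $V_\iota(s)=F_s(z_\iota(s))$. Any two of the functions $V_\iota$ either coincide on $(0,s_0)$, or one exceeds the other by at least $s^N$ throughout $(0,s_0)$.

(c) Every $m\in\mathcal M_s$ with $p\in U+b$ satisfies
$$\operatorname{dist}(m,\mathcal C_s)\le s^{-N}\|\Theta(m)-s^2\omega\|.$$

### 3.2 Sequential Convergence and Its Rate

Fix $\omega$ as in Lemma 3.1. We write $A\preceq B$ if $A\le s^{-N'}B$ for all $s\in(0,s_0)$, where $N'$ depends only on the data, $\rho$ and $\omega$. This notation absorbs constant factors.

The first lemma shows that high accuracy is cheap at a fixed $s$.

**Lemma 3.2 (One call).** Let $0<s<s_0$, $0<\tau\le1/2$ and $z^0\in\Sigma$.

(a) $\mathrm{DCA}(z^0,s,\tau)$ stops after $\preceq\log(1/\tau)$ iterations.

(b) Its output $w$ satisfies $\operatorname{dist}(w,Z_s)\preceq\tau$.

(c) The number $\Gamma=F_s(z^0)-F_s(w)+\rho\tau^2$ is nonnegative, and $\sum_k\|z^{k+1}-z^k\|\preceq\sqrt\Gamma$.

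Extrapolation requires all samples to come from the same branch.

**Lemma 3.3 (Branch selection).** Let $s_*<s_0$. Every run of Algorithm 1 has an index $\iota$ such that
$$\|w^j-z_\iota(s_j)\|\le j\,\tau_j\quad\text{for all large }j.\tag{6}$$
The path lengths of the warm-started calls tend to zero. If restarts are used, then almost surely $z_\iota(s)$ minimizes $F_s$ for every $s\in(0,s_0)$.

**Lemma 3.4 (Extrapolation).** There is $\bar s\in(0,s_0]$ such that, if $0\le s_*<\bar s$ and (6) holds, then $\|\hat z^j-\zeta_\iota(0)\|=O(2^{-j/2})$.

**Theorem 3.1.** Let Assumption 2.1 hold. For almost every $\omega$ there are $\bar s>0$ and $N_1$ with the following property. Take any $s_*\in[0,\bar s)$, in particular $s_*=0$, and any run of Algorithm 1.

(a) There is a feasible, path-stationary point $\bar z$ of (2) with
$$\|\hat z^j-\bar z\|=O(2^{-j/2}).$$
If $s_*=0$, the whole sequence of inner iterates of the warm-started calls also converges to $\bar z$.

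(b) The first $j$ stages solve $O(j^2\log^{N_1}j)$ convex problems. Hence all outputs lie within $\varepsilon$ of $\bar z$ after
$$O\big(\log^2(1/\varepsilon)\,(\log\log(1/\varepsilon))^{N_1}\big)$$
convex solves.

(c) If restarts are used, then almost surely $L(\bar x)\le L(x)$ for every feasible $(x,r)$ of (2) with $\partial v(r)\neq\emptyset$.

The implied constants may depend on the instance and on the run, but not on $j$ or $\varepsilon$.

**Remark 1.** In (c), $\bar z$ solves (2) globally whenever some global solution has an LL multiplier, for example one with $r>0$. If $U\supseteq P(X)$, then $L(\bar x)$ is at most the optimal value of (1), and $(\bar x,\lambda)$ solves (1) for every $\lambda\in-\partial v(\bar r)$.

**Remark 2.** For $0<s_*<\bar s$, the penalties never exceed $1/s_*$, yet the limit is exactly feasible. For $s_*=0$ they grow like $\log j$, and $\bar s$ need not be known.

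### 3.3 Validity in Applications

The squared and hinge losses and the $\ell_1$, ridge, group and nuclear norm regularizers are semi-algebraic, and these regularizers vanish at zero. Thus the theorem covers the elastic net, sparse group lasso and matrix completion models of Gao et al. (2022). In these models $\sum_iP_i$ is coercive. Once a compact search region $U$ is chosen, restricting $x$ to a large ball therefore leaves (2) unchanged.

Their support vector machine model is covered on compact $X$ by treating each bound $|x_i|\le r_i$ as a budget. For cross-validation, stack the fold variables, sum the training losses, and take the maximum of each $P_i$ over the folds. Logistic and Poisson losses are analytic and are covered as well.

For the data of Proposition 3.1, take $X=[-3,3]^2$ and $U=[0,2]$. For every $d$, Algorithm 1 with restarts converges almost surely to the solution $((1,0),\tfrac12)$ at the rate of Theorem 3.1.

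## 4 Extension to Unbounded Domains

Let $X=\mathbb R^n$ and $U=\mathbb R^J_+$, with data definable on every ball and $P(x_0)=0$. Run Algorithm 1 with $s_*=0$ and no restarts. Suppose that the LL solutions used exist, and that they and the inner iterates are bounded.

Choose an integer $R$ exceeding these bounds and $\|x_0\|$ by at least $1$. The run is then also a run for the truncated sets $\{\|x\|\le R\}$ and $[0,R]^J$, because the added constraints are inactive. There are countably many $R$, so almost every $\omega$ is admissible for all of them.

The rate and the count in Theorem 3.1 therefore apply. The limit has $\|\bar x\|<R$, so by convexity $\bar x$ solves the untruncated LL problem at $\bar r$.

## 5 Conclusion

The subproblems of VF-iDCA suffice to solve the exact bilevel program at a rate faster than every power of the iteration count. The analysis needs subanalytic data, rather than the abstract KL property alone.

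The result is asymptotic. The quantities $1/\bar s$ and $N_1$, and the time at which the branch is selected, may be very large. Stage $j$ also needs on the order of $j\log j$ accurate digits, and LL problems are solved exactly, as in the original method. We make no claim about practical speed.

## References

- Attouch, H. and Bolte, J. (2009). On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116.
- Bai, X., Zeng, S. and Zhang, J. (2026). Limiting stationarity of regularized gap-function reformulations for bilevel optimization with unbounded multipliers. arXiv:2607.17772.
- Bai, X., Zeng, S., Zhang, J. and Zhang, L. (2024). Alternating gradient-type algorithm for bilevel optimization with inexact lower-level solutions via Moreau envelope-based reformulation. arXiv:2412.18929.
- Chen, L. et al. (2025). Faster gradient methods for highly-smooth stochastic bilevel optimization. Preprint.
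- Chow, S.-N., Mallet-Paret, J. and Yorke, J. A. (1978). Finding zeroes of maps: homotopy methods that are constructive with probability one. *Math. Comp.* 32.
- Cortild, D. and Cartis, C. (2026). From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282.
- van den Dries, L. (1986). A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.* 15.
- van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- Drusvyatskiy, D., Ioffe, A. D. and Lewis, A. S. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26.
- Drusvyatskiy, D. and Lewis, A. S. (2011). Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.* 139.
- Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions.* CRC Press.
- Fiacco, A. V. and McCormick, G. P. (1968). *Nonlinear Programming: Sequential Unconstrained Minimization Techniques.* Wiley.
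- Gao, L., Ye, J. J., Yin, H., Zeng, S. and Zhang, J. (2022). Value function based difference-of-convex algorithm for bilevel hyperparameter selection problems. *ICML.*
- Gao, L., Ye, J. J., Yin, H., Zeng, S. and Zhang, J. (2023). Moreau envelope based difference-of-weakly-convex reformulation and algorithm for bilevel programs. arXiv:2306.16761.
- Henrion, R. and Surowiec, T. (2011). On calmness conditions in convex bilevel programming. *Appl. Anal.* 90.
- Lu, Z. and Mei, S. (2024). First-order penalty methods for bilevel optimization. *SIAM J. Optim.* 34.
- Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.
- Morgan, A. P., Sommese, A. J. and Wampler, C. W. (1992). A power series method for computing singular solutions to nonlinear analytic systems. *Numer. Math.* 63.
- Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press.
- Tao, M. (2026). Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework. arXiv:2609.28306.
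- Xie, H., Li, X., Li, P. and Wang, Q. (2026). Bilevel programming approach for image restoration problems with automatically hyperparameter selection. arXiv:2604.01866.
- Xu, J., Li, G. and Pong, T. K. (2026). Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263.
- Ye, J. J., Yuan, X., Zeng, S. and Zhang, J. (2023). Difference of convex algorithms for bilevel programs with applications in hyperparameter selection. *Math. Program.* 198.

## Appendix A: Detailed Proofs

### A.1 Preliminaries

We use four standard facts. For (F1) and (F2), see van den Dries (1986) and van den Dries and Miller (1996).

**(F1)** A set described by a first-order formula in definable sets is definable, and hence measurable. Definable subsets of $\mathbb R$ are finite unions of points and intervals. A definable family of finite sets indexed by small $s>0$ is, over some interval $(0,s_0)$, a finite disjoint union of graphs of continuous definable maps.

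**(F2)** A definable real function of small $s>0$ has a convergent expansion $\sum_{k\ge k_0}c_ks^{k/q}$ near $0$, for some integers $k_0$ and $q\ge1$. Consequently, near $0$ it either vanishes identically, or has constant sign and modulus between $s^N$ and $s^{-N}$ for some $N$.

**(F3)** For a closed proper convex $f$ on $\mathbb R^d$, the map $(u,u^*)\mapsto u+u^*$ is a bi-Lipschitz bijection from the graph of $\partial f$ onto $\mathbb R^d$ (Minty, 1962).

**(F4)** Let $T$ be a locally Lipschitz map from an open subset of $\mathbb R^d$ to $\mathbb R^d$. For almost every $\theta$, $T$ is differentiable with invertible derivative at every point of $T^{-1}(\theta)$. This follows from Rademacher's theorem and the area formula (Evans and Gariepy, 1992, Chapter 3).

We also record two properties of $v$. It is closed, convex and nonincreasing, with domain $\mathbb R^J_+$. If $-\gamma\in\partial v(p)$, then $\gamma\ge0$ and $\langle\gamma,p\rangle\le v(0)-\min_Xl$. Hence, for fixed $\omega$,

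$$
\|\gamma\|=O(s^{-2})\quad\text{uniformly for }p\in U+b.\tag{7}
$$

Next, let $p\to\bar r$ within $\mathbb R^J_+$ and let $\delta\in(0,1)$. Eventually $p\ge(1-\delta)\bar r$, so $v(p)\le(1-\delta)v(\bar r)+\delta v(0)$. Together with closedness, this shows that $v$ is continuous on $\mathbb R^J_+$.

### A.2 Proof of Proposition 3.1

Replacing $x_2\ne0$ by $0$ lowers both $l$ and $P$. Thus every feasible point has $x_2=0$. At such a point, the $x_2$-component of the KKT inclusion reads $0=-1$.

The original algorithm uses the steps of Section 2.2 with $(a,b,c)=0$ and a penalty $\alpha_k\le\alpha_0+k\delta_\alpha$, where $\delta_\alpha$ is its fixed increment. Suppose a run converges to a feasible point. Then $\Delta_k\to0$ and $x_2^k\to0$. The $x_2$-component of the inexactness criterion gives
$$(\mu_k+\nu_k)(x_2^{k+1})^{2d-1}=1-o(1),\qquad 0\le\mu_k+\nu_k\le\alpha_k .$$
Hence $x_2^{k+1}\ge(2\alpha_k)^{-1/(2d-1)}$ for large $k$. ∎

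### A.3 Proof of Proposition 3.2

Write $z(s)=(x,r)$, and let $\tilde x$ solve the LL problem at $r+b$.

**(a)** At $z'=(\tilde x,r)$, the term $H$ in the model (4) is at most $\max_ib_i\le s^2$. Comparing the model values at $z(s)$ and $z'$ gives

$$
t/s\le L(\tilde x)-L(x)+O(s).\tag{8}
$$

Thus $t\to0$. Now $P_i(x)\le r_i+t$ and $l(x)\le v(r+b)+c+t$. Continuity of $v$ shows that $\bar z$ is feasible.

**(b)** Pass to a subsequence along which the multipliers converge, and take limits in (5). This is allowed because $\partial L,\partial l,\partial P_i$ are bounded on $X$, and these maps, $\mathcal N_\Sigma$ and $\partial v$ have closed graphs.

**(c)** Work along a sequence with $\gamma\to\lambda$. Then $-\lambda\in\partial v(\bar r)$, so $\bar x$ minimizes $l+\langle\lambda,P\rangle$ on $X$. It is the only minimizer because $Q\succ0$. Since $\tilde x$ minimizes $l+\langle\gamma,P\rangle$ on $X$, we get $\tilde x\to\bar x$. Then (8) gives $t/s\to0$.

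Both $z(s)$ and $\tilde x$ are eventually interior points. So (5) and LL optimality give $\nu=\mu\gamma+O(s^2)$ and
$$
\nabla L(x)+\mu\nabla\big(l+\langle\gamma,P\rangle\big)(x)=O(s^2),\qquad \nabla\big(l+\langle\gamma,P\rangle\big)(\tilde x)=0 .
$$
It follows that $\mu(x-\tilde x)\to\eta:=-Q^{-1}\nabla L(\bar x)$.

If $\eta=0$, the claim holds. Otherwise $\mu\to\infty$. For $\lambda_i>0$, both $\gamma_i$ and $\nu_i$ are then eventually positive, and complementarity gives $P_i(x)-P_i(\tilde x)=t-b_i$. Multiplying by $\mu\le1/s$ and taking limits yields $\langle\nabla P_i(\bar x),\eta\rangle=0$.

**(d)** Let $z'=(x',r')$ be feasible, with $-\lambda\in\partial v(r')$. Then $l(x')-v(r'+b)\le\langle\lambda,b\rangle=O(s^2)$. Therefore
$$L(x)-O(s^2)\le F_s(z(s))\le F_s(z')\le L(x')+O(s).$$
Let $s\downarrow0$. ∎

### A.4 Proof of Lemma 3.1

**Step 1: regularity.** Call $\theta$ *regular for $s$* if every $m^\circ\in\mathcal M_s$ with $\Theta(m^\circ)=\theta$ has a constant $C$ and a neighborhood in $\mathcal M_s$ on which

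$$
\|m-m^\circ\|\le C\|\Theta(m)-\theta\|.\tag{9}
$$

Fix $s$. Applying (F3) to $\Phi_s$ and $v$ shows that $\mathcal M_s$ is a bi-Lipschitz image of an open subset of $\mathbb R^{n+J+1}\times\mathbb R^J$. The map $\Theta$ is locally Lipschitz, and its target has the same dimension $n+2J+1$. By (F4), almost every $\theta$ is regular for $s$.

The set of pairs $(s,\omega)$ for which $s^2\omega$ is not regular for $s$ is definable by (F1). Each of its sections at fixed $s$ is null. By Fubini's theorem, its section at almost every fixed $\omega$ is a null definable subset of $\mathbb R$, hence finite. Fix such an $\omega$. Then $\theta=s^2\omega$ is regular for all small $s$.

**Step 2: the error bound.** For such an $s$, the set $\mathcal M_s'=\{m\in\mathcal M_s:p\in U+b\}$ is closed and contains $\mathcal C_s$. On it, $z$ and $p$ are bounded, and $\gamma$ is bounded by (7). Also $\mu\in[0,1/s]$, since $\Phi_s$ is nonincreasing and $s^{-1}$-Lipschitz in $y$. The remaining components $\xi$ and $y$ are controlled by $\Theta(m)$, so

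$$
\|m\|\le C_s\big(1+\|\Theta(m)-\theta\|\big)\quad\text{on }\mathcal M_s'.\tag{10}
$$

Thus $\mathcal C_s$ is compact. It is discrete by (9), hence finite. It is nonempty because $F_s$ attains its minimum.

Let
$$\kappa(s)=\sup\Big\{\frac{\operatorname{dist}(m,\mathcal C_s)}{\|\Theta(m)-\theta\|}:m\in\mathcal M_s'\setminus\mathcal C_s\Big\}.$$
Suppose this ratio tends to infinity along a sequence. By (10), the denominators tend to zero and the sequence is bounded. A subsequence then converges to a point of $\mathcal C_s$, contradicting (9). So $\kappa(s)$ is finite. It is a definable function of $s$, and (F2) proves (c).

**Step 3: branches.** The sets $Z_s$ form a definable family of nonempty finite subsets of $\Sigma$. By (F1) they split into branches $z_1,\dots,z_M$.

The branches are bounded, so their expansions in (F2) have no negative powers. A common denominator $q_0$ and a small radius $t_0$ give the maps $\zeta_\iota$, and $\|z_\iota'(s)\|=O(1/s)$. By (7), $F_s$ is $O(s^{-3})$-Lipschitz on $\Sigma$.

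Finally, apply (F2) to the finitely many functions $\|z_\iota-z_{\iota'}\|$ and $V_\iota-V_{\iota'}$. Decreasing $s_0$ and increasing $N$ gives (a) and (b). ∎

### A.5 Proof of Lemma 3.2

**Step 1: decrease.** Choose $e^k\in\partial\phi_k(z^{k+1})$ with $\|e^k\|\le\rho\Delta_k/\sqrt2$. Strong convexity gives $\phi_k(z^{k+1})\le\phi_k(z^k)+\|e^k\|^2/(2\rho)$. Since $v_k(r)\le v(r+b)$, with equality at $r^k$,
$$F_s(z^{k+1})+\tfrac\rho2\Delta_{k+1}^2\le F_s(z^k)+\tfrac\rho4\Delta_k^2 .$$
Put $E_k=F_s(z^k)+\frac{3\rho}8\Delta_k^2$. Then

$$
D_k:=E_k-E_{k+1}\ge\tfrac\rho8(\Delta_k^2+\Delta_{k+1}^2).\tag{11}
$$

Every non-final iteration has $D_k>\rho\tau^2/8$. Since $F_s$ is bounded below, the procedure terminates. This step is valid for every $s>0$.

**Step 2: a nearby critical point.** Put $y^k=v_k(r^{k+1})+c$. By the chain rule, there is $(\xi^k,-\mu^k)\in\partial\Phi_s(z^{k+1},y^k)$ with

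$$
\xi^k+\mu^k(0,\gamma^k)-a=e^k-\rho(z^{k+1}-z^k).\tag{12}
$$

The point $m^k=(z^{k+1},y^k,\xi^k,\mu^k,r^k+b,\gamma^k)$ belongs to $\mathcal M_s$, and
$$
\Theta(m^k)-s^2\omega=\big(e^k-\rho(z^{k+1}-z^k),\ r^k-r^{k+1},\ \langle\gamma^k,r^k-r^{k+1}\rangle\big).
$$
By (7) and Lemma 3.1(c), there is $m^\circ\in\mathcal C_s$, depending on $k$, with

$$
\|m^k-m^\circ\|\preceq\Delta_k+\Delta_{k+1}\preceq\sqrt{D_k}.\tag{13}
$$

At the final iteration this proves (b).

**Step 3: a nearby critical value.** Consider the nonnegative linearization errors
$$
B=v(r^\circ+b)-v_k(r^\circ),\qquad B'=v(r^k+b)-v(r^\circ+b)+\langle\gamma^\circ,r^k-r^\circ\rangle .
$$
Their sum is $\langle\gamma^\circ-\gamma^k,r^k-r^\circ\rangle$. Since $p^\circ=r^\circ+b$, (13) gives $B,B'\preceq D_k$.

We have $y^k-y^\circ=-\langle\gamma^k,r^{k+1}-r^\circ\rangle-B$. The subgradient inequality at $(z^{k+1},y^k)$ therefore gives

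$$
\begin{aligned}
F_s(z^{k+1})-F_s(z^\circ)&\le\Phi_s(z^{k+1},y^k)-\Phi_s(z^\circ,y^\circ)-\langle a,z^{k+1}-z^\circ\rangle\\
&\le\langle\xi^k+\mu^k(0,\gamma^k)-a,\ z^{k+1}-z^\circ\rangle+\mu^kB\ \preceq\ D_k ,
\end{aligned}
$$

where the last step uses (11)–(13) and $\mu^k\le1/s$. The subgradient inequality at $(z^\circ,y^\circ)$, with $\xi^\circ-a=-\mu^\circ(0,\gamma^\circ)$, gives
$$F_s(z^\circ)-F_s(z^k)\le\mu^\circ B'\preceq D_k .$$
By (11), $F_s(z^k)\le E_k\le F_s(z^{k+1})+4D_k$. Hence there is $A\preceq1$ such that, for every $k$,

$$
\min_\iota|E_k-V_\iota(s)|\le A\,D_k.\tag{14}
$$

**Step 4: counting.** Fix $\sigma>0$ and consider the iterations with $\sigma/2<D_k\le\sigma$. Their intervals $[E_{k+1},E_k]$ have disjoint interiors. By (14), they lie within distance $(A+1)\sigma$ of the $M$ numbers $V_\iota(s)$. So there are at most $4M(A+1)$ such iterations.

Every non-final iteration has $\rho\tau^2/8<D_k\le E_0-\min F_s\preceq1$. This range is covered by $O(\log(1/s)+\log(1/\tau))$ dyadic intervals, which proves (a).

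Finally, $0\le\sum_kD_k\le\Gamma$. Group the iterations according to $\sigma=2^{-i}\Gamma$. By (11),
$$
\sum_k\Delta_{k+1}\le4M(A+1)\sum_{i\ge0}\sqrt{8\cdot2^{-i}\Gamma/\rho}\ \preceq\ \sqrt\Gamma .
$$
This proves (c). ∎

### A.6 Proof of Lemma 3.3

Take $j$ large, so that $s_{j-1}<s_0$. Since $1/s_j\le8\log(j+2)$, every factor hidden in $\preceq$ is bounded by a fixed power of $\log j$. Let $\tilde O$ hide such powers. For large $j$ we also have $s_j^N\ge j^{-1/4}$ and $s_{j-1}-s_j\le1/j$.

By Lemmas 3.1(a) and 3.2(b), each point returned at stage $j$ is within $\tilde O(\tau_j)$ of exactly one branch. By Lemma 3.1(b), its value is within $\tilde O(\tau_j)$ of the value of that branch.

**Warm starts.** Let $\iota$ be the branch of $w^{j-1}$, and let $\iota'$ be the branch of the warm-started output at stage $j$. The derivative bound gives $\|w^{j-1}-z_\iota(s_j)\|=\tilde O(1/j)$. So the quantity in Lemma 3.2(c) satisfies
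$$0\le\Gamma=V_\iota(s_j)-V_{\iota'}(s_j)+\tilde O(1/j).$$

Distinct branch values differ by at least $j^{-1/4}$, so $V_{\iota'}\le V_\iota$. If the two values are equal, the call has path length $\tilde O(j^{-1/2})$. Distinct branches are at least $j^{-1/4}$ apart, so in that case $\iota'=\iota$.

**Restarts.** An accepted restart lowers the value by more than $1/j$, while the errors in the values are $\tilde O(\tau_j)$. It therefore moves to a branch of strictly lower value.

The order of the functions $V_\iota$ is constant on $(0,s_0)$, and every late change of branch descends strictly in this order. So only finitely many changes occur. This proves (6) and the assertion on path lengths.

**Global optimality.** Number the branches so that $V_1$ is lowest. Then $V_1(s)=\min F_s$ on $(0,s_0)$. Given $\omega$, the events
$$\mathcal A_j=\{\|g^j-z_1(s_j)\|\le s_j^{2N+1}\}$$
are independent. The Gaussian density is bounded below near $\Sigma$, so their probabilities are at least a constant times $s_j^{(2N+1)(n+J)}$. These probabilities have infinite sum. By the second Borel–Cantelli lemma, almost surely infinitely many $\mathcal A_j$ occur.

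On $\mathcal A_j$, the projected starting point has value at most $V_1(s_j)+s_j^{N+1}$. Lemma 3.2(c) and the acceptance rule give
$$F_{s_j}(w^j)\le V_1(s_j)+s_j^{N+1}+\rho\tau_j^2+1/j .$$
For large such $j$, the final branch $\iota$ thus satisfies $V_\iota(s_j)<V_1(s_j)+s_j^N$. By Lemma 3.1(b), $V_\iota=V_1$ on all of $(0,s_0)$. ∎

### A.7 Proof of Lemma 3.4

Choose a factorial $q^*$ divisible by $q_0$ with $(3/4)^{q^*/q_0}\le t_0$. Put $\bar s=\min\{s_0,4^{-q^*}\}$. If $s_*<\bar s$, then for large $j$ the factorial $q_j$ is at least $q^*$, and hence divisible by $q_0$.

The function $f_j(u)=\zeta_\iota(u^{q_j/q_0})$ is then holomorphic near $\{|u|\le3/4\}$. It is bounded on this disc by a constant $C_0$ independent of $j$. Moreover
$$f_j(0)=\zeta_\iota(0),\qquad f_j(u_i)=z_\iota(s_i),\qquad 0<u_i\le\tfrac14\quad(i\in I_j).$$

**Interpolation error.** Hermite's remainder formula gives
$$
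f_j(0)-\sum_{i\in I_j}\pi_if_j(u_i)=\frac1{2\pi\mathrm i}\oint_{|u|=3/4}\frac{f_j(u)}{u}\prod_{i\in I_j}\frac{-u_i}{u-u_i}\,du .
$$
Each factor of the product has modulus at most $1/2$, and there are more than $j/2$ factors. So this error is at most $C_02^{-j/2}$.

**Sampling error.** The smallest gap between the nodes $s_i$, $i\in I_j$, is $s_{j-1}-s_j\sim1/(8j\log^2j)$. The derivative of $s\mapsto s^{1/q_j}$ is at least $1/q_j$ on $(0,1]$, and $q_j=O(\log\log j)$. Hence the $u_i$ are at least $j^{-2}$ apart for large $j$.

Each weight $\pi_i$ has at most $j/2$ factors, so $|\pi_i|\le j^{\,j}$. Also $\tau_i\le(j/2)^{-3j/2}$ for $i\in I_j$. By (6),
$$
\sum_{i\in I_j}|\pi_i|\,\|w^i-z_\iota(s_i)\|\le j^{\,j+2}(j/2)^{-3j/2}=\exp\big(-\tfrac j2\log j+O(j)\big)=o(2^{-j/2}).
$$

Add the two errors. The projection in (3) does not increase the distance to $\zeta_\iota(0)\in\Sigma$. ∎

### A.8 Proof of Theorem 3.1

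Take $\omega$ from Lemma 3.1, $\bar s$ from Lemma 3.4, and $\iota$ from Lemma 3.3. Put $\bar z=\zeta_\iota(0)$.

**(a)** The point $\bar z$ is path-stationary by definition and feasible by Proposition 3.2(a). Lemma 3.4 gives the rate. If $s_*=0$, then $w^j\to\bar z$ by (6). The path lengths of the warm-started calls tend to zero, so their inner iterates also converge to $\bar z$.

**(b)** The finitely many stages with $s_j\ge s_0$ terminate by Step 1 of A.5. Every later stage makes at most two calls, with two convex solves per iteration, and at most two further LL solves for the acceptance test.

By Lemma 3.2(a), the cost of stage $j$ is at most $\log(1/\tau_j)=3j\log(j+2)$ times a fixed power of $1/s_j\le8\log(j+2)$. Summing over the stages gives $O(j^2\log^{N_1}j)$. By (a), accuracy $\varepsilon$ holds from stage $2\log_2(1/\varepsilon)+O(1)$ onward.

**(c)** Combine the last assertion of Lemma 3.3 with Proposition 3.2(d). ∎
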